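# TRAFFIC CAPACITY OF A GATE-DRIVEN WDM EPON: A PROOF WITHOUT FLUID LIMITS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Antunes, Fricker, Robert and Roberts used fluid limits to determine the upstream capacity of a full availability WDM EPON with GATE-driven scheduling and limited grants. We give an elementary proof based on one deterministic inequality for the total backlog. For independent renewal traffic with finite means and unbounded interarrival times, their condition is necessary and sufficient for a bounded set of states to be positive recurrent. It is equivalent to ergodicity when bounded sets are petite, a hypothesis that the fluid limit method also requires and that cannot simply be deleted. We recover the mean cycle time as an average over all wavelengths and, in the ergodic case, for each wavelength. The same inequality shows that the condition makes the backlog tight for any stationary ergodic traffic.

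## 1. INTRODUCTION

In an Ethernet passive optical network (EPON) with wavelength division multiplexing (WDM), $N$ optical network units (ONUs) share $L$ upstream wavelengths. They announce their traffic in REPORT messages, and an optical line termination (OLT) grants them transmission time in GATE messages. The GATE-driven scheduler of Antunes, Fricker, Robert and Roberts [2] polls the ONUs without waiting for their answers. The network thus becomes a multi-server polling system that acts on delayed information.

The main result of [2], Proposition 3, concerns the case where every ONU can use all wavelengths at once. Let $\rho_i$ be the load of ONU $i$, $\rho=\sum_i\rho_i$ the total load, $d_i$ the largest grant allowed to ONU $i$ and $S$ the overhead per polling cycle. The result is that the network is stable exactly when

$$\rho+S\max_i\frac{\rho_i}{d_i}<L, \tag{1}$$

and that each wavelength then has mean cycle time $LS/(L-\rho)$.

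Our proof examines the system at a single instant, where the total backlog plus a small multiple of time is largest. Over any interval ending at that instant, the wavelengths cannot have served much more work than arrived. They spent the remaining time polling. Under (1), this gave every ONU enough visits to keep up with its own traffic, so the backlog at that instant is under control. The resulting inequality holds on every sample path and directly supplies the drift in Foster's criterion. There is no scaling limit to construct, no fluid equation to justify or solve, and no theorem needed to transfer stability back from a fluid model.

In [2], stability means ergodicity of a Markov process. The fluid limit theorem invoked there [5, Theorem 4.16] relies on an irreducibility property, namely that bounded sets are petite. This is not checked in [2], and Example 1 below shows that ergodicity can fail under (1). We therefore prove positive recurrence of a bounded set with no irreducibility assumption, and state the assumption explicitly when passing to ergodicity.

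*Related work.* Single server polling systems were treated by Fricker and Jaïbi [10] using stochastic monotonicity. For several servers, the proofs we know use the fluid limit method [7, 5]. They are due to Foss, Chernova and Kovalevskii [9], Down [8] and Fricker and Jaïbi [11], in addition to [2]. Stationary ergodic input is covered in [9] for one server. Altman, Foss, Riehl and Stidham [1] obtain sample path bounds for polling systems under the burstiness constraints of Cruz [6]. They assume that each cycle serves at least the work present at its start, which excludes limited grants.

Several of our ingredients are borrowed. The total backlog is already the Lyapunov function in [2]. The balance argument for necessity and the symmetry argument for the cycle time also come from [2], following [11]; see [3] as well. Looking back to the last time a queue left capacity unused is a classical device, and the renewal estimates and drift criterion are standard [5, 7]. Our contribution is the deterministic bound of Proposition 1 and its proof, which we have not found elsewhere.

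Section 2 describes the model. Section 3 proves the bound, deduces the capacity theorem and extends the sufficient condition to stationary traffic.

## 2. GATE-DRIVEN SCHEDULING

2.1. **Algorithm.** Work is measured in transmission time. As in [2], the grant limits satisfy $0<d_i<\infty$, each GATE costs an overhead $\Delta>0$, and $S=N\Delta$. Put $D=\max_i d_i$.

A GATE to ONU $i$ grants all the work of that ONU that is known to the OLT and not yet granted, up to the limit $d_i$. We call the grant *short* if it is less than $d_i$. If a GATE at epoch $g$ grants $d$, the next GATE for the same wavelength has epoch $g+d+\Delta$. Simultaneous GATEs are handled in uniformly random order.

Under *per-wavelength* scheduling, each wavelength addresses the ONUs in the same round robin order. Under *overall* scheduling, a single round robin runs through the GATEs of all wavelengths. We treat both at once. In either case, every ONU is addressed at least once in each period of length $N(D+\Delta)$.

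Each GATE causes the ONU to compose a REPORT of all work not yet announced. The delays from the GATE epoch to the composition and reception of this REPORT are bounded, and depend only on the ONU and the grant. Hence there is a constant $h$ such that work present at time $s$ is known to the OLT before time $s+h$.

2.2. **Sample path relations.** Let $W_i(t)$ be the work of ONU $i$ that has arrived and has not been granted by time $t$. It differs from the physical queue content by a bounded amount. For the interval $(s,t]$, let $A_i(s,t)$ be the work arriving at ONU $i$, $G_i(s,t)$ the work granted to it and $V_i(s,t)$ the number of GATEs addressed to it. Dropping the index means summing over $i$. The scheduler satisfies

$$W_i(t)=W_i(s)+A_i(s,t)-G_i(s,t), \tag{2}$$

$$\bigl|G(s,t)+S\,V_i(s,t)-L(t-s)\bigr|\le L(D+\Delta+S), \tag{3}$$

$$W_i(s)\le A_i(s-h,s)\quad\text{if ONU $i$ gets a short grant at } s>h. \tag{4}$$

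Relation (2) is conservation of work. For (3), note that on each wavelength the slots $[g,g+d+\Delta)$ with $g\in(s,t]$ tile an interval whose length is within $D+\Delta$ of $t-s$. So $G+\Delta V$ is within $L(D+\Delta)$ of $L(t-s)$. Round robin gives $|V_i-V_j|\le L$, and therefore $|\Delta V-SV_i|\le LS$. Relation (4) holds because a short grant exhausts the work known to the OLT.

2.3. **Traffic and stability.** Each ONU has an i.i.d. sequence of interarrival times and an i.i.d. sequence of packet sizes. These sequences are positive, have finite means and are mutually independent. The load $\rho_i$ is the mean size divided by the mean interarrival time. As in [5, Theorem 4.16], interarrival times have unbounded support. We use this only to exclude equality in (1).

Following the convention of [5], let $R_i(t)$ be the time from $t$ to the next arrival at ONU $i$. The state $X(t)$ consists of the $W_i(t)$, the $R_i(t)$ and the scheduler's data: round robin positions, times to the next GATEs, reported work and messages in transit. It is a piecewise deterministic Markov process. Put

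$$|X|=W+\sum_iR_i,\qquad B_M=\{x:|x|\le M\}.$$

We call the network *stable* if some $B_M$ is positive recurrent, in the following sense. For some $T>0$, the return time

$$\tau=\min\{nT:\ n\ge1,\ X(nT)\in B_M\}$$

satisfies $\mathbb E_x\tau<\infty$ for all $x$ and $\sup_{x\in B_M}\mathbb E_x\tau<\infty$.

We call $X$ *ergodic* if it is positive Harris recurrent, in which case it has a unique invariant probability. A set $B$ is *petite* if there are a probability $a$ on $(0,\infty)$ and a nonzero measure $\nu$ such that $\int\mathbb P_x(X(t)\in\cdot)\,a(dt)\ge\nu$ for all $x\in B$.

The two notions are linked by a criterion of Meyn and Tweedie ([12]; see [5, Theorem 4.1]), which is also the final step in the proof of the fluid limit theorem. *If a closed petite set $B$ is hit almost surely from every state, and $\inf\{t\ge T:X(t)\in B\}$ has bounded mean over initial states in $B$ for some $T>0$, then $X$ is ergodic.* Thus a stable network is ergodic whenever the sets $B_M$ are petite.

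## 3. CAPACITY OF A WDM PON

3.1. **Backlog bound.** Define the burstiness of the input on $[0,t]$ by

$$b(t)=\max_i\ \sup_{0\le s\le u\le t}\ \bigl[A_i(s,u)-\rho_i(u-s)\bigr]\ \ge 0 .$$

The next proposition involves no probability.

**Proposition 1.** *Under (1), there are constants $\varepsilon\in(0,1]$ and $K$ such that, for every initial state, every input and every $t\ge0$,*

$$W(t)\le (W(0)-\varepsilon t)^+ +K\,(1+b(t)). \tag{5}$$

*Proof.* By (1), we can choose $\varepsilon\in(0,1]$ with

$$d_i(L-\rho-\varepsilon)/S\ge\rho_i+\varepsilon\quad\text{for all } i.$$

Fix $t$. Write $y\lesssim z$ when $y-z$ is at most $1+b(t)$ times a constant depending only on the system parameters.

Choose $u\in[0,t]$ at which $W(u)+\varepsilon u$ is within $1$ of its supremum, so that

$$W(s)\le W(u)+\varepsilon(u-s)+1\quad\text{for all } s\in[0,t]. \tag{6}$$

For $s\le u$, relations (2) and (6) give

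$$G(s,u)=A(s,u)+W(s)-W(u)\lesssim(\rho+\varepsilon)(u-s).$$

By (3), $(L-\rho-\varepsilon)(u-s)\lesssim S\,V_i(s,u)$. The choice of $\varepsilon$ then yields

$$(\rho_i+\varepsilon)(u-s)\lesssim d_i\,V_i(s,u)\quad\text{for all $i$ and all } s\le u. \tag{7}$$

Fix $i$. Let $s$ be the last epoch in $(h,u]$ of a short grant to ONU $i$, or $s=\min(h,u)$ if there is none. Then $G_i(s,u)=d_iV_i(s,u)$, so (2) and (7) give

$$W_i(u)\lesssim W_i(s)-\varepsilon(u-s).$$

In the first case, $W_i(s)\lesssim0$ by (4). In the second, $W_i(s)+\varepsilon s\lesssim W_i(0)$ because $s\le h$. Either way, $W_i(u)\lesssim(W_i(0)-\varepsilon u)^+$.

Summing over $i$ gives $W(u)\lesssim(W(0)-\varepsilon u)^+$. Taking $s=t$ in (6) now gives (5). □

3.2. **Traffic capacity.** The following is Proposition 3 of [2], together with the single wavelength and overall schedule versions, Propositions 2 and 5 there. A cycle is the period between successive GATEs to ONU 1 in one round robin.

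**Proposition 2.** *Consider either schedule, with the traffic of Section 2.3.*

(a) *The network is stable if and only if (1) holds.*

(b) *If $X$ has an invariant probability, then (1) holds. If the sets $B_M$ are petite, $X$ is ergodic if and only if (1) holds.*

(c) *Under (1), the long-run average length of all cycles is almost surely $LS/(L-\rho)$ for per-wavelength scheduling and $S/(L-\rho)$ for overall scheduling. For per-wavelength scheduling with $X$ ergodic, each wavelength has mean cycle time $LS/(L-\rho)$.*

*Proof. Sufficiency.* Assume (1). Whatever the initial state, the input of ONU $i$ is a delayed copy of a stream whose first packet arrives at time $0$. Let $A_i^0(t)$ be the work that this stream brings in $[0,t]$, and $R_i^0(t)$ its time to the next arrival. Let $b^0(t)$ be the burstiness of these streams, computed over closed intervals. Then $b(t)\le b^0(t)$.

By the strong law, $A_i^0(t)/t\to\rho_i$ and hence $b^0(t)/t\to0$, almost surely. By the elementary renewal theorem, $\mathbb EA_i^0(t)/t\to\rho_i$ as well. Since $b^0(t)\le\sum_iA_i^0(t)$, generalized dominated convergence gives $\mathbb E\,b^0(t)=o(t)$.

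The same renewal theorem and Wald's identity show that $\mathbb ER_i^0(t)$ is locally bounded and $o(t)$. Hence $\mathbb E_xR_i(t)\le(R_i(0)-t)^++o(t)$, uniformly in $x$. Adding these bounds to the expectation of (5), and using $\varepsilon\le 1$, we obtain for all large $T$

$$\mathbb E_x|X(T)|\le(|x|-\varepsilon T)^++\varepsilon T/2\quad\text{for every } x. \tag{8}$$

This is Foster's condition with $M=\varepsilon T$. Indeed, (8) makes

$$|X(nT\wedge\tau)|+\tfrac{\varepsilon}{2}\,(nT\wedge\tau),\qquad n\ge1,$$

a supermartingale, so $\mathbb E_x\tau\le2(|x|+M)/\varepsilon$. The network is stable, and it is ergodic if $B_M$ is petite.

*Cycle time.* By (2), (3) and the strong law, the following holds almost surely. Along any sequence of times $t\to\infty$ with $W(t)/t\to0$,

$$\frac{G_i(0,t)}{t}\to\rho_i,\qquad \frac{V_i(0,t)}{t}\to\frac{L-\rho}{S}. \tag{9}$$

Under (1), the bound (5) gives $W(t)/t\to0$ almost surely, so (9) holds as $t\to\infty$. There are $V_1(0,t)$ cycles begun in $(0,t]$. Their total length is $Lt+O(1)$ for per-wavelength scheduling and $t+O(1)$ for overall scheduling. This gives the two averages.

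If $X$ is ergodic, its invariant law is unique and so is unchanged by relabelling the wavelengths. Under this law, with per-wavelength scheduling, all wavelengths therefore begin cycles at the same mean rate. By (9) and bounded convergence, that rate is $(L-\rho)/(LS)$. The mean cycle time is its reciprocal.

*Necessity.* If the network is stable, start it in $B_M$. The successive times $\tau_n\in T\mathbb N$ at which $X$ is in $B_M$ then satisfy $\mathbb E\tau_n=O(n)$. If $X$ has an invariant probability $\pi$, the same holds by Kac's formula, on taking $T=1$, $\pi(B_M)>0$ and initial law $\pi(\cdot\mid B_M)$.

Fix $i$ and let $U(t)=d_iV_i(0,t)-G_i(0,t)$ be the allowance that ONU $i$ has left unused. It is nondecreasing. Since $W(\tau_n)\le M$, (9) gives

$$U(\tau_n)/\tau_n\to d_i(L-\rho)/S-\rho_i\quad\text{almost surely}. \tag{10}$$

To obtain (1), we must show that this limit is positive.

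Let $m$ be the mean packet size at ONU $i$. Choose $H>M$ so large that $d_iV_i(s,s+H)\ge M+m+1$ for every $s$. By keeping only every $k$th return, for a fixed $k\ge H/T$, we may assume $\tau_{n+1}\ge\tau_n+H$.

Let $F_n$ be the event that the first packet to reach ONU $i$ after $\tau_n$ has size at most $m$ and is followed by an interarrival time exceeding $H$. These two variables are drawn when the packet arrives, which is in $(\tau_n,\tau_n+M]$ and thus before $\tau_{n+1}$. The events $F_n$ are therefore independent, with a common probability $p>0$.

On $F_n$ we have $G_i(\tau_n,\tau_n+H)\le M+m$, so $U(\tau_{n+1})\ge U(\tau_n)+1$. Hence $\liminf U(\tau_n)/n\ge p$ almost surely. Fatou's lemma gives $\liminf\tau_n/n<\infty$ almost surely. The limit in (10) is therefore positive. □

The overall cycle time is printed as $S^2/(L-\rho)$ in [2, (22)]. The value found here agrees with [3, Proposition 2].

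3.3. **Ergodicity.** Condition (1) alone does not imply ergodicity, even for Poisson arrivals.

EXAMPLE 1. Take $N=1$, $L=2$ and $\Delta=d_1=1$, with Poisson arrivals of unit packets at rate $\rho<1$. Then (1) holds. Starting from an empty network, every grant is $0$ or $1$, so the offset modulo $1$ between the GATE epochs of the two wavelengths never changes. Initial offsets $0$ and $1/2$ lead to disjoint absorbing sets, and $X$ is not ergodic.

One practical case needs no irreducibility assumption. Suppose that arrivals are Poisson and that all packet sizes, grant limits, overheads, delays and initial scheduler data are multiples of one time quantum. Omit the $R_i$ and observe $X$ at multiples of the quantum. This gives a countable Markov chain with finitely many states of backlog at most $M$. Under (1), we may take $T$ in (8) to be a multiple of the quantum. The chain then returns to a finite set in finite mean time from every state, so it almost surely enters one of finitely many positive recurrent classes.

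3.4. **Generalization.** Since Proposition 1 is deterministic, it also applies to traffic that is correlated in time and between ONUs.

**Proposition 3.** *Suppose that the inputs are jointly stationary and ergodic on $\mathbb R$, with mean rates $\rho_i$ satisfying (1). Then, from any initial state at time $0$, the family $(W(t))_{t\ge0}$ is tight.*

*Proof.* Fix $t$ and put $t_k=t+1-2^k$. Let $\beta_k=K(1+b_k)$, where $b_k$ is the burstiness on $[t_{k+1},t_k]$. The law of the sequence $(\beta_k)$ does not depend on $t$, and $\beta_k=o(2^k)$ almost surely by the ergodic theorem.

Let $n$ be the largest index with $t_n\ge0$. Proposition 1 gives $W(t_n)\le W(0)+\beta_n$ and

$$W(t_k)\le\bigl(W(t_{k+1})-\varepsilon2^k\bigr)^++\beta_k\quad\text{for } k<n.$$

Combining these inequalities,

$$W(t)\le W(0)+\sup_{j\ge0}\bigl[\beta_0+\dots+\beta_j-\varepsilon(2^j-1)\bigr].$$

The supremum is almost surely finite and its law does not depend on $t$. □

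## 4. CONCLUSIONS

The capacity condition (1) comes from three features of the scheduler. Time not spent on data is spent polling, visits are shared equally, and a grant is short only when the reported backlog is exhausted. Used at one well chosen instant, these facts bound the backlog on every sample path, and the law of large numbers and Foster's criterion complete the stability proof.

Equal sharing of visits depends on full availability of the wavelengths. The argument therefore does not settle the limited availability problems raised in [2].
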